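# Real symmetric random matrices and the inverse problem for the mean spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the mean eigenvalue distribution of a real symmetric random matrix of finite order determines the law of its i.i.d. entries. No moments are assumed. The answer is positive for a random potential of arbitrary law added to a fixed matrix with zero diagonal, and for the Anderson model in every dimension. Within the class of symmetric laws it is also positive for random weights on the edges of any graph. In these models the Fourier transform of the mean spectrum on $[-T,T]$ and the characteristic function of the entries on the same interval determine each other. The correspondence is bi-Lipschitz for a band-limited Kolmogorov distance, and its distortion depends on $T$ and on the norm of a typical row, but not on the order of the matrix. For edge weights, the Gaussian dependence on $T$ cannot be improved in general, and symmetry cannot be dropped. When the diagonal and the edges carry the same arbitrary law, we give a necessary and sufficient condition for locally Lipschitz inversion. In that case we prove uniqueness for every law that is symmetric, or is sufficiently diluted, or has one exponentially light tail.

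## 1. Introduction

Much of random matrix theory is concerned with universality, that is, with the features of the entries that the eigenvalues forget. This paper is concerned with what they retain. We ask whether the mean distribution of the eigenvalues determines the law of the entries, and how stably.

Let $G$ be a simple graph with $n$ vertices, at least one edge, mean degree $\bar d$ and maximal degree $\Delta$. The complete graph gives full matrices, and other graphs give band, bi-diagonal or lattice matrices. Let $P$ be a probability law on $\mathbb R$. Three classes of real symmetric $n\times n$ matrices will be considered.

1) The ensemble $S_0$. The entries on the edges of $G$ are independent with law $P$, and all other entries vanish.

2) The ensemble $S$. It is obtained from $S_0$ by filling the diagonal with further independent entries of law $P$.

3) The ensemble $A+V$. Here $A$ is a fixed real symmetric matrix with zero diagonal, and $V$ is diagonal with independent entries of law $P$. When $A$ is the adjacency matrix of a lattice, this is the Anderson model.

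The *mean spectrum* of an ensemble is the probability measure $\mathbb E\,\frac1n\sum_j\delta_{\lambda_j}$. For the three classes it is denoted by $\mu_P$, $\nu_P$ and $\kappa_P$. Fourier transforms are written $\hat P(t)=\int e^{itx}P(dx)$.

Our starting point is the work of Cicuta [1], who counted paths to evaluate the first moments of $\mu_P$ and $\nu_P$ on the complete graph, exactly in $n$. For example,

$$\tfrac1n\langle{\rm Tr}\,S_0^4\rangle=(n-1)\langle v^4\rangle+2(n-1)(n-2)\langle v^2\rangle^2+(n-1)(n-2)(n-3)\langle v\rangle^4 .$$

Such relations are triangular and can be read backwards. They return the moments of $P$ one at a time: all of them for $S$ and $A+V$, and the even ones for $S_0$ when $P$ is symmetric. This elementary argument settles uniqueness for laws that are determined by their moments. It says nothing about heavy tails, and the recursion comes with no useful control of errors.

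We shall replace moments by frequencies. Let $B_T$ be the space of real $u\in L^1(\mathbb R)$ such that $\hat u$ vanishes outside $[-T,T]$. For a real bounded function $F$, and for two laws with distribution functions $F_P$ and $F_Q$, put

$$\|F\|_T=\sup\Big\{\Big|\int uF\,dx\Big|:\ u\in B_T,\ \|u\|_1\le1\Big\},\qquad d_T(P,Q)=\|F_P-F_Q\|_T. \tag{1.1}$$

This is the Kolmogorov distance seen at resolution $1/T$. It increases to the Kolmogorov distance as $T\to\infty$, and it vanishes exactly when $\hat P=\hat Q$ on $[-T,T]$. The results are as follows.

a) For $S_0$ on any graph, any symmetric laws $P,Q$ and any $T>0$,

$$\tfrac16\,e^{-2\rho T^2}\;\bar d\;d_T(P,Q)\ \le\ d_T(\mu_P,\mu_Q)\ \le\ \bar d\;d_T(P,Q) \tag{1.2}$$

(Theorem 1). The number $\rho$, defined in (2.7), measures the squared norm of a typical row and is always finite. The Gaussian factor cannot be improved in general. Without symmetry, uniqueness fails on every bipartite graph that has a cycle, even for the law of the modulus of the entries.

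b) An inequality of the same form holds for $A+V$ with arbitrary laws (Theorem 2). It passes to infinite volume, so the density of states of the Anderson model on $\mathbb Z^D$ determines the single-site law, whatever that law is.

c) For $S$, the inversion is Lipschitz for $d_T$ near a given law $P$ if and only if $1+\bar d\,{\rm Re}\,\hat P(t/2)^2>0$ on $[0,T]$ (Theorem 3). The mean spectrum determines $P$ among all laws if $P$ is symmetric, or has mass at least $2-\sqrt2$ at zero, or has one exponentially light tail.

The direct problem has a long history. The limiting spectrum was found by Wigner [2] for light tails, in [3, 4] for sparse matrices, in [5] for exploding moments and in [6] for heavy tails. Jung [7] treats these cases together. Converse theorems for the semicircle limit are due to Girko [8] and Chin [9], and Tao and Vu [10] showed that the fourth moment is visible in the mean positions of the eigenvalues. For the Anderson model, Hislop and Marx [11] and Shamis [12] bound the distance between two densities of states by the distance between the single-site laws. The upper bounds in a) and b) are of that kind and are the easier half. The lower bounds, and uniqueness at finite order without moments, appear to be new.

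The proof uses several known ideas. Replacing one entry at a time is Lindeberg's method, as used for random matrices in [13]. The formula for a diagonal entry is the standard one of rank-one perturbation theory [14]. Composition with self-maps of the half-plane is familiar from subordination in free probability [15]. The statements on a finite interval are modelled on Simon's local Borg–Marchenko theorem [16].

Two cases are not settled here. One is $S_0$ with non-symmetric laws on graphs that are not bipartite. The other is uniqueness for $S$ when the positivity condition in c) fails and both tails are heavy.

Section 2 proves the three theorems. Section 3 applies them to large matrices, including the scalings examined in [1]. The Appendix contains the two counterexamples mentioned in a).

## 2. Replacement of one entry

A real bounded function $F$ on $\mathbb R$ will be identified with its Poisson extension $F(z)$, ${\rm Im}\,z>0$. Every bounded harmonic function on the half-plane arises in this way. For $\eta\ge0$ put

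$$\|F\|_{T,\eta}=\|F(\cdot+i\eta)\|_T .$$

These seminorms are invariant under translations and under reflection. Convolution with a finite real measure increases them at most by the factor given by its total variation. We write $p_\eta$ for the Poisson kernel, so that $\hat p_\eta(t)=e^{-\eta|t|}$.

**Lemma 1.** *Let $F$ and $W$ denote real bounded functions.*

*(i) Every $F$ can be written $F=U+W$ with $\|U\|_\infty=\|F\|_T$ and $\|W\|_T=0$.*

*(ii) $\|F\|_{T,\eta}\le\|F\|_T\le e^{\eta T}\|F\|_{T,\eta}$.*

*(iii) If $\|W\|_T=0$, then $|W(x+iy)|\le(1+Ty)e^{-Ty}\|W\|_\infty$. Conversely, if $\sup_x|W(x+iy)|=O(ye^{-Ty})$ as $y\to\infty$, then $\|W\|_T=0$.*

*(iv) $d_T(P,Q)=0$ if and only if $\hat P=\hat Q$ on $[-T,T]$. Moreover, $d_T$ is continuous under weak convergence.*

*Proof.* (i) By the Hahn–Banach theorem, the functional $u\mapsto\int uF$ extends from $B_T$ to $L^1$ with the same norm. Let $U$ represent the extension.

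(ii) The first inequality holds because $p_\eta$ is a probability density. For the second, let $\eta>0$ and consider the $2T$-periodic function equal to $e^{\eta|t|}$ on $[-T,T]$. Its Fourier coefficients are

$$c_k=\frac{\eta\,\big((-1)^ke^{\eta T}-1\big)}{T\,(\eta^2+\pi^2k^2/T^2)} .$$

They have sign $(-1)^k$, so evaluating the series at $t=T$ gives $\sum|c_k|=e^{\eta T}$. For $u\in B_T$ put $\tilde u=\sum c_k\,u(\cdot-\pi k/T)$. Then $\tilde u\in B_T$, $\|\tilde u\|_1\le e^{\eta T}\|u\|_1$ and $p_\eta*\tilde u=u$. Hence $\int uF=\int\tilde u\,F(\cdot+i\eta)$, and the inequality follows.

(iii) Consider the even function equal to $e^{-y|t|}$ for $|t|\ge T$ and to $e^{-yT}(1+y(T-|t|))$ for $|t|\le T$. On $[0,\infty)$ it is convex and decreases to zero. By Pólya's criterion [17] it is the transform of a function $q_y\ge0$, whose integral is $(1+Ty)e^{-Ty}$. Since $p_y-q_y\in B_T$, we have $p_y*W=q_y*W$, which gives the bound.

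For the converse, (ii) gives $\|W\|_{T'}\le e^{yT'}\sup_x|W(x+iy)|\to0$ for every $T'<T$. By dilation, the union of the spaces $B_{T'}$ is dense in $B_T$.

(iv) If $h$ is a primitive of $u\in B_T$, then $\int h\,d(P-Q)=-\int u\,(F_P-F_Q)$. Taking for $h$ all real Schwartz functions with frequencies in $[-T,T]$, we see that $d_T(P,Q)=0$ implies $\hat P=\hat Q$ on that interval.

Conversely, let $h$ be a primitive of any $u\in B_T$. Let $\chi$ be a real Schwartz function with frequencies in $[-T,T]$ and $\chi(0)=1$. The function $h((1-\epsilon)x)\chi(\epsilon x)$ is integrable and has frequencies in $[-T,T]$, so its integral against $P-Q$ vanishes by Fourier inversion. Now let $\epsilon\to0$.

Finally, if the Lévy distance between $P$ and $Q$ is less than $\epsilon$, then $|F_P-F_Q|\le\epsilon+F_P(\cdot+\epsilon)-F_P(\cdot-\epsilon)$. Since $\|u\|_\infty\le T\|u\|_1/\pi$ on $B_T$, this gives $d_T(P,Q)\le(1+2T/\pi)\epsilon$. ∎

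Call a holomorphic function $\omega$ on the upper half-plane *admissible, with shift $\theta\in\mathbb R$ and size $r\ge0$*, if

$${\rm Im}\,\omega(z)\ge{\rm Im}\,z,\qquad|\omega(z)-z+\theta|\le\frac r{{\rm Im}\,z}. \tag{2.1}$$

Composition with such a map is a contraction however large $r$ is. This is what will allow us to dispense with moments.

**Lemma 2.** *If $\omega$ satisfies (2.1) and $F$ is bounded, then $\|F\circ\omega\|_{T,\eta}\le\|F\|_{T,\eta}$ for all $\eta>0$. For $\eta\ge1/T$,*

$$\|F\circ\omega-F(\cdot-\theta)\|_{T,\eta}\le\min\Big(2,\frac{eTr}\eta\Big)\,\|F\|_{T,\eta}. \tag{2.2}$$

*Proof.* Let $0\le\eta_0<\eta$ and apply Lemma 1(i) to $F(\cdot+i\eta_0)$. Using also Lemma 1(ii), we obtain for ${\rm Im}\,z>\eta_0$

$$F(z)=U(z-i\eta_0)+W(z-i\eta_0),\qquad\|U\|_\infty\le e^{(\eta-\eta_0)T}\|F\|_{T,\eta},\qquad\|W\|_T=0 .$$

The function $W(\omega(z)-i\eta_0)$ is bounded and harmonic for $y={\rm Im}\,z>\eta_0$. Since ${\rm Im}\,\omega(z)\ge y$, the first part of Lemma 1(iii) shows that it is $O(ye^{-Ty})$. By the second part, its restriction to the line ${\rm Im}\,z=\eta$ has seminorm zero. The same holds for $W(z-\theta-i\eta_0)$. So only $U$ contributes to either estimate.

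The first claim follows on letting $\eta_0\uparrow\eta$, and it implies (2.2) with the constant 2.

Now take $\eta_0=\eta-1/T$. The gradient of the Poisson kernel has modulus $1/\pi(x^2+y^2)$, so $|\nabla U|\le T\|U\|_\infty$ at heights at least $1/T$. For ${\rm Im}\,z=\eta$, the segment from $z-\theta-i\eta_0$ to $\omega(z)-i\eta_0$ lies at such heights and has length at most $r/\eta$. The values of $U$ at its ends therefore differ by at most $(eTr/\eta)\|F\|_{T,\eta}$. ∎

The next lemma shows that an off-diagonal entry $v$ acts on the spectrum like two diagonal entries, $v$ and $-v$.

**Lemma 3.** *Let $H$ be a real symmetric matrix.*

*(i) Let $H_{ii}=v$, and let $H'$ be $H$ with row and column $i$ removed. Then*

$$\det(z-H)=\det(z-H')\,(\omega(z)-v).$$

*Here $\omega$ is admissible with shift $0$, and its size $r$ is the sum of the squares of the other entries of row $i$.*

*(ii) Let $H_{ij}=H_{ji}=v$ with $i\ne j$, and let $H'$ be $H$ with rows and columns $i,j$ removed. Then*

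$$\det(z-H)=\det(z-H')\,(\omega_+(z)-v)\,(\omega_-(z)+v).$$

*Here $\omega_\pm$ are admissible with shift $\theta=(H_{ii}+H_{jj})/2$, and their size $r$ is the sum of the squares of the other entries of rows $i$ and $j$.*

*In both cases the maps do not depend on $v$.*

*Proof.* Write $R=(z-H')^{-1}$, and let $X_i$ be column $i$ of $H$ restricted to the indices of $H'$. Part (i) is Schur's formula, with $\omega=z-X_i^tRX_i$.

For (ii), put

$$a=z-H_{ii}-X_i^tRX_i,\qquad c=z-H_{jj}-X_j^tRX_j,\qquad b=-X_i^tRX_j .$$

Schur's formula gives $\det(z-H)=\det(z-H')\,(ac-(b-v)^2)$. Both $a$ and $c$ lie in the upper half-plane. Define $w=\sqrt a\sqrt c$ with principal roots, and set $\omega_\pm=w\pm b$. This gives the factorization.

Let $y={\rm Im}\,z$. The matrix $-{\rm Im}\,R$ is positive. Hence ${\rm Im}\,a=y+p$ and ${\rm Im}\,c=y+q$ with $p,q\ge0$ and $|{\rm Im}\,b|\le\sqrt{pq}$. The inequality $\sin^2\frac{\alpha+\gamma}2\ge\sin\alpha\sin\gamma$, applied to the arguments of $a$ and $c$, gives

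$${\rm Im}\,w\ge\sqrt{(y+p)(y+q)}\ge y+\sqrt{pq}.$$

Therefore ${\rm Im}\,\omega_\pm\ge y$.

For $z=iy$ and $y\to\infty$, expanding the square roots gives

$$\omega_\pm(z)-z+\theta=-\frac{m_\pm}z+O(y^{-2}),\qquad m_\pm=\frac{(H_{ii}-H_{jj})^2}8+\frac{|X_i\pm X_j|^2}2\le r .$$

The left side is holomorphic and has non-negative imaginary part. By Nevanlinna's representation [18] it equals $\int\tau_\pm(dx)/(x-z)$ for a positive measure $\tau_\pm$ of mass $m_\pm$. This proves the second condition in (2.1). ∎

We now pass to mean spectra. The Poisson extension of the distribution function of $\delta_\lambda$ is $1-\pi^{-1}\arg(z-\lambda)$. In each identity of Lemma 3, both sides are products of $n$ factors from the upper half-plane. The two sums of arguments agree modulo $2\pi$, are continuous, and tend to $n\pi/2$ as $z=iy\to i\infty$. So they are equal.

Let $F=F_P-F_Q$. Let $\check F(x)=-F(-x)$ be the corresponding difference for the reflected laws. Integrate the entry $v$ against $P-Q$, keeping all other entries fixed. The extension of the eigenvalue counting function then becomes $F\circ\omega$ for a diagonal entry, and $F\circ\omega_++\check F\circ\omega_-$ for an off-diagonal one.

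Now give all the random entries the law $P_s=sP+(1-s)Q$. The mean spectrum is a polynomial in $s$. Its derivative is a sum of terms in which one entry is integrated against $P-Q$. Integrating over $s\in[0,1]$, and recalling that there are $n\bar d/2$ edges, we obtain

$$F_{\mu_P}-F_{\mu_Q}=\frac{\bar d}2\,\mathbf E\big[F\circ\omega_++\check F\circ\omega_-\big], \tag{2.3}$$

$$F_{\nu_P}-F_{\nu_Q}=\mathbf E\big[F\circ\omega\big]+\frac{\bar d}2\,\mathbf E\big[F\circ\omega_++\check F\circ\omega_-\big], \tag{2.4}$$

$$F_{\kappa_P}-F_{\kappa_Q}=\mathbf E\big[F\circ\omega\big]. \tag{2.5}$$

Here $\mathbf E$ averages over a uniform $s\in[0,1]$, over the matrix of the relevant ensemble with law $P_s$, and over a uniformly chosen vertex or edge. The integrands are bounded, and continuous in $z$ and in the entries. By Fubini's theorem, the estimates of Lemma 2 may therefore be averaged.

For fixed $P,Q$, the right sides are linear operators that act on any bounded $F$. For $P=Q=P_0$ they are derivatives of the mean spectrum, in the following sense. Let $F$ be the distribution function of a finite signed measure $\xi=\xi^+-\xi^-$ whose two parts have the same mass $m$, and take

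$$P=(1-\epsilon m)P_0+\epsilon\xi^+,\qquad Q=(1-\epsilon m)P_0+\epsilon\xi^- . \tag{2.6}$$

Then $F_P-F_Q=\epsilon F$, and $P_s\to P_0$ in total variation as $\epsilon\to0$. So each left side, divided by $\epsilon$, converges uniformly to the operator for $P_0$ applied to $F$.

### Random edges: the ensemble $S_0$

Choose $\rho>0$ so that

$$\Delta\int\min(1,v^2/\rho)\,(P+Q)(dv)\le\tfrac14 . \tag{2.7}$$

By dominated convergence this is possible for any two laws. When the second moments are finite, any $\rho\ge4\Delta(\langle v^2\rangle_P+\langle v^2\rangle_Q)$ will do.

**Theorem 1.** *Let $P$ and $Q$ be symmetric laws satisfying (2.7). Then (1.2) holds for every $T>0$. In particular, $\hat\mu_P=\hat\mu_Q$ on $[-T,T]$ if and only if $\hat P=\hat Q$ on $[-T,T]$, and $\mu_P=\mu_Q$ only if $P=Q$.*

*Proof.* By symmetry $\check F=F$. So the right side of (2.3) is $\bar d\,LF$, where

$$LF=\tfrac12\,\mathbf E[F\circ\omega_++F\circ\omega_-].$$

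Lemmas 1(ii) and 2 give $\|LF\|_T\le e^{\eta T}\|F\|_T$ for every $\eta>0$. This proves the upper bound.

The diagonal vanishes, so all shifts are zero. The size $r$ is a sum of at most $2\Delta$ squared entries, each of which has law $(P+Q)/2$ under $\mathbf E$. Hence $\mathbf E\min(1,r/\rho)\le\frac14$ by (2.7).

Take $\eta=1/T+e\rho T/2$. Then $\min(2,eTr/\eta)\le2\min(1,r/\rho)$, and (2.2) gives, for every bounded $F$,

$$\|LF-F\|_{T,\eta}\le\tfrac12\|F\|_{T,\eta}. \tag{2.8}$$

Therefore

$$\|LF\|_T\ge\|LF\|_{T,\eta}\ge\tfrac12\|F\|_{T,\eta}\ge\tfrac12e^{-\eta T}\|F\|_T\ge\tfrac16e^{-2\rho T^2}\|F\|_T .$$

The last assertions of the theorem follow from Lemma 1(iv). ∎

If $G$ is a forest, the signs of the entries can be changed at will by conjugation with a diagonal matrix of signs. Theorem 1 then applies to arbitrary laws after symmetrization, and $\mu_P$ determines the law of $|v|$. This covers the bi-diagonal matrices with open ends.

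### Random potentials: the ensemble $A+V$

**Theorem 2.** *Let $A$ be real symmetric with zero diagonal. For all laws $P,Q$ and all $T>0$,*

$$\tfrac16\exp\Big(-8T^2\,\frac{{\rm Tr}\,A^2}n\Big)\,d_T(P,Q)\ \le\ d_T(\kappa_P,\kappa_Q)\ \le\ d_T(P,Q). \tag{2.9}$$

*Proof.* If $A=0$, then $\kappa_P=P$. Otherwise, in (2.5) the shift is zero and $\mathbf E\,r={\rm Tr}\,A^2/n$. With $\rho=4\,{\rm Tr}\,A^2/n$ we have $\mathbf E\min(1,r/\rho)\le\frac14$. The proof of Theorem 1 now applies to $LF=\mathbf E[F\circ\omega]$. No symmetry is needed, because $\check F$ does not occur. ∎

### Random edges and diagonal: the ensemble $S$

The diagonal makes the signs of the entries visible. It also produces the shifts $\theta$, and because of them the two terms of (2.4) can cancel. The cancellation is governed by the function

$$a_P(t)=1+\bar d\;{\rm Re}\big(\hat P(t/2)^2\big). \tag{2.10}$$

For full matrices, $\bar d=n-1$.

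**Theorem 3.** *Let $T>0$. The laws below are arbitrary.*

*(i) $d_T(\nu_P,\nu_Q)\le(1+\bar d)\,d_T(P,Q)$.*

*(ii) Suppose that $a_P>0$ on $[0,T]$. Then $\hat\nu_Q=\hat\nu_P$ on $[-T,T]$ if and only if $\hat Q=\hat P$ on $[-T,T]$.*

*(iii) For a law $P_0$, the following are equivalent:*

- *$a_{P_0}>0$ on $[0,T]$;*
- *there is $c>0$ such that $d_T(\nu_P,\nu_Q)\ge c\,d_T(P,Q)$ for all $P,Q$ in a weak neighbourhood of $P_0$.*

*Proof.* Part (i) follows from (2.4) in the same way as the upper bound of Theorem 1.

Now write $LF$ for the right side of (2.4), and put $F^e=(F+\check F)/2$. Let $\sigma$ be the law of the shift of $\omega_\pm$ under $\mathbf E$, so that

$$\hat\sigma(t)=\int_0^1\hat P_s(t/2)^2\,ds .$$

Define $MF=F+\bar d\,(\sigma*F^e)$. Every size $r$ is a sum of at most $2\Delta$ squared entries. So for $\eta\ge1/T$, (2.2) gives

$$\|LF-MF\|_{T,\eta}\le\varepsilon(\eta)\|F\|_{T,\eta},\qquad\varepsilon(\eta)=(1+\bar d)\,\Delta\int\min\Big(2,\frac{eTv^2}\eta\Big)(P+Q)(dv), \tag{2.11}$$

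and $\varepsilon(\eta)\to0$ as $\eta\to\infty$.

Let $\sigma^e$ be the even part of $\sigma$ and put $\beta=\delta_0+\bar d\,\sigma^e$. Then $(MF)^e=\beta*F^e$. Suppose that

$$\hat\beta=1+\bar d\;{\rm Re}\,\hat\sigma>0\quad\text{on }[-T,T]. \tag{2.12}$$

By Wiener's lemma [19] there is $g\in L^1$ with $\hat g\hat\beta=1$ on $[-T,T]$. Since $\hat\beta$ is real and even, $g$ may be taken real. Then $F^e-g*(MF)^e$ has seminorm zero, and $F=MF-\bar d\,(\sigma*F^e)$. Hence, for every $\eta$,

$$\|F\|_{T,\eta}\le C\,\|MF\|_{T,\eta},\qquad C=1+\bar d\,\|g\|_1 . \tag{2.13}$$

Choose $\eta\ge1/T$ with $\varepsilon(\eta)\le1/(2C)$. Then (2.11), (2.13) and Lemma 1(ii) show that, under (2.12),

$$d_T(P,Q)\le2Ce^{\eta T}\,d_T(\nu_P,\nu_Q). \tag{2.14}$$

*Proof of (ii).* One implication follows from (i). For the other, suppose that $\hat\nu_P=\hat\nu_Q$ on $[-T,T]$. Since $\hat\sigma(0)=1$, condition (2.12) holds with $T$ replaced by some small $T'$. By (2.14), $\hat P=\hat Q$ on $[-T',T']$. But then $\hat\beta=a_P$ on $[-2T',2T']$, so the argument can be repeated with $\min(2T',T)$ in place of $T'$. After finitely many steps we reach $T$.

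*Sufficiency in (iii).* Let $\sigma_0$, $L_0$ and $M_0$ correspond to $P=Q=P_0$. Condition (2.12) holds for $\sigma_0$; let $C$ be the resulting constant in (2.13). Fix $\eta\ge1/T$ such that $\varepsilon(\eta)<1/(4C)$ when $P=Q=P_0$. This inequality persists for $P,Q$ weakly close to $P_0$.

Choose a real $k\in L^1$ with $\hat k=1$ on $[-T,T]$. Then

$$\|MF-M_0F\|_{T,\eta}\le\bar d\,\|(\sigma-\sigma_0)*k\|_1\,\|F\|_{T,\eta}.$$

As $P,Q\to P_0$ weakly, $\sigma\to\sigma_0$ weakly. Translation is continuous in $L^1$, so $\|(\sigma-\sigma_0)*k\|_1\to0$. Thus $\|LF-M_0F\|_{T,\eta}\le\|F\|_{T,\eta}/(2C)$ in a neighbourhood of $P_0$, and (2.14) holds there with fixed $C$ and $\eta$.

*Necessity in (iii).* Suppose that the lower bound holds near $P_0$, but that $a=a_{P_0}$ has a zero in $(0,T]$. By (2.6),

$$\|L_0F\|_T\ge c\,\|F\|_T \tag{2.15}$$

whenever $F$ is the distribution function of a finite signed measure of mass zero. We shall contradict this with wave packets placed far from the origin. Let $\beta$ be formed from $\sigma_0$, so that $\hat\beta=a$.

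Fix $0<\epsilon<1/12$ and $t_1\in(0,T)$ with $|a(t_1)|<\epsilon$. Let $K$ be an even probability density whose frequencies have modulus at most $\min(t_1,T-t_1)$. Put

$$u(x)=K(x)\cos t_1x,\qquad w(x)=e^{-\delta x^2}\cos t_1x .$$

Then $u\in B_T$ and $\|u\|_1\le1$. As $\delta\to0$, we have $\int uw\to\frac12$, and the probability density $\hat w/2\pi$ concentrates at $\pm t_1$. So we can fix $\delta>0$ with $\int uw>\frac13$ and $\|\beta*w\|_\infty<\epsilon$.

For $\ell>0$ put

$$E=w(\cdot-\ell)-w(\cdot+\ell),\qquad F=-\bar d\,(\sigma_0*E).$$

Testing against $u(\cdot-\ell)$ shows that $\|E\|_T\ge\frac13$ for large $\ell$. Since $\check E=E$, we have

$$F^e=E-\beta*E,\qquad M_0F=-\bar d\,(\sigma_0*\beta*E).$$

Therefore $\|F\|_T\ge\|F^e\|_T\ge\frac16$, while $\|M_0F\|_T\le2\bar d\,\epsilon$.

It remains to compare $L_0F$ with $M_0F$. Both $F$ and $\check F$ are sums of translates by $\pm\ell$ of fixed continuous functions that vanish at infinity. The extension of such a function $f$ is uniformly continuous and vanishes at infinity. For each fixed map $\omega$ of Lemma 3, the difference $\omega(z)-z+\theta$ is the Stieltjes transform of a finite measure. On the line ${\rm Im}\,z=1$ it is thus bounded and tends to zero at infinity. It follows that

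$$\sup_{{\rm Im}\,z=1}\big|f(\omega(z)\pm\ell)-f(z-\theta\pm\ell)\big|\to0\qquad(\ell\to\infty).$$

By dominated convergence and Lemma 1(ii), $\|L_0F-M_0F\|_T\to0$. Now (2.15) gives $c/6\le2\bar d\,\epsilon$, which is false for small $\epsilon$. ∎

**Corollary 1.** *For the ensemble $S$, of any order and on any graph, $\nu_Q=\nu_P$ implies $Q=P$ as soon as $P$ has one of the following properties. No assumption is made on $Q$.*

*(1) $P$ is symmetric.*

*(2) $P(\{0\})\ge2-\sqrt2$.*

*(3) $\int e^{\gamma v}P(dv)<\infty$ for some real $\gamma\ne0$. This includes every law on a half-line.*

*(4) $P$ is determined by its moments.*

*Proof.* In case (1), $\hat P$ is real. In case (2), with $p=P(\{0\})$, the values of $\hat P$ lie in the disc of centre $p$ and radius $1-p$, which is contained in the sector $|\arg z|\le\pi/4$. In both cases $a_P\ge1$ everywhere, and Theorem 3(ii) applies for all $T$.

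For any $P$, the function $a_P$ is positive near zero. So Theorem 3(ii) gives $\hat Q=\hat P$ on some interval $[-3b,3b]$. In case (4), this forces $Q$ to have the moments of $P$.

In case (3) we use a classical extension argument, going back to Marcinkiewicz and Krein. Let $f\in L^2(P)$ be orthogonal to $e^{itx}$ for all $|t|\le b$. The transform of $\bar f\,dP$ is holomorphic in a strip bordering the real axis, is continuous up to that axis, and vanishes on $[-b,b]$. It therefore vanishes identically, so $f=0$.

Hence there are trigonometric sums $q_k$, with frequencies in $[-b,b]$, such that $\int|e^{2ibx}-q_k|^2\,dP\to0$. This integral involves $\hat P$ only on $[-3b,3b]$, so the same convergence holds for $Q$. Multiply by $e^{isx}$ and integrate. This expresses $\hat P(s+2b)$ and $\hat Q(s+2b)$ by the same formula in terms of the values on $[s-b,s+b]$. The equality $\hat P=\hat Q$ thus extends, in steps of length $b$, to the whole line. ∎

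## 3. Scalings and the large $n$ limit

The ratio between the two bounds in (1.2), and in (2.9), involves $n$ only through the norms of the rows. By Lemma 1(iv), the inequalities therefore pass to weak limits whenever these norms stay under control.

### Infinite lattices

Let $A$ be the adjacency matrix of a cube in $\mathbb Z^D$. As the cube grows, the mean spectrum of $A+V$ converges weakly to the density of states $\mathcal N_P$. For bounded laws this follows from the convergence of moments. For general laws it follows by truncation and the upper bound in (2.9). Since ${\rm Tr}\,A^2/n\le2D$, we obtain:

**Corollary 2.** *For the Anderson model on $\mathbb Z^D$, all single-site laws $P,Q$ and all $T>0$,*

$$\tfrac16\,e^{-16DT^2}\,d_T(P,Q)\le d_T(\mathcal N_P,\mathcal N_Q)\le d_T(P,Q). \tag{3.1}$$

*In particular, $\mathcal N_P$ determines $P$, and the restrictions of $\hat{\mathcal N}_P$ and $\hat P$ to $[-T,T]$ determine each other.*

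For example, Lloyd [20] found $\hat{\mathcal N}_P(t)=J_0(2t)^De^{-\gamma|t|}$ for the Cauchy law of width $\gamma$. By Corollary 2, a law $P$ produces this formula on $[-T,T]$ exactly when $\hat P(t)=e^{-\gamma|t|}$ on that interval.

### A single sample

For large $n$, the eigenvalues of one matrix are enough. In the setting of Theorem 2, let $F_*$ be the empirical distribution function of the eigenvalues of one sample of $A+V$. Let $P_*$ be any law that minimizes $\|F_{\kappa_Q}-F_*\|_\infty$ over $Q$ to within $1/n$.

**Corollary 3.** *With probability at least $1-4/n$, for all $T>0$,*

$$d_T(P_*,P)\le6\exp\Big(8T^2\,\frac{{\rm Tr}\,A^2}n\Big)\Big(2\sqrt{\frac{\log n}n}+\frac3n\Big). \tag{3.2}$$

*Proof.* Changing one entry of $V$ changes $F_*$ by at most $1/n$. By the bounded differences inequality [21], at any fixed point $F_*$ deviates from its mean by more than $s$ with probability at most $2e^{-2ns^2}$. The same holds for left limits.

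Apply this with $s=\sqrt{\log n/n}$ at the quantiles of $\kappa_P$ of orders $j/n$, $1\le j<n$. With probability at least $1-4/n$ we get $\|F_*-F_{\kappa_P}\|_\infty\le s+1/n$. On this event $d_T(\kappa_{P_*},\kappa_P)\le2s+3/n$, and (2.9) concludes the proof. ∎

We turn to the scalings examined in [1], for $S_0$ on the complete graph. Let $P_n$ and $Q_n$ be symmetric laws that satisfy (2.7) with $\rho$ independent of $n$. For fixed $T$, Theorem 1 gives

$$d_T(\mu_{P_n},\mu_{Q_n})\asymp n\,d_T(P_n,Q_n), \tag{3.3}$$

where $\asymp$ denotes two-sided bounds with constants independent of $n$. The exact order of the distance between two mean spectra is thus found by a computation on one entry.

For that computation, let $h$ be a primitive of $u\in B_T$ with $\|u\|_1\le1$. Fourier inversion gives $\|h^{(j)}\|_\infty\le T^j$ for all $j\ge1$. By translation, for each $j$ there is such an $h$ with $h^{(j)}(0)\ne0$.

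### Wigner scaling

Let $P_n$ and $Q_n$ be the laws of $\xi/\sqrt n$ and $\xi'/\sqrt n$. Suppose that $\xi$ and $\xi'$ are symmetric, with finite moments of order $2k$, and that their moments first differ at that order. Taylor's formula gives

$$\int h\,d(P_n-Q_n)=n^{-k}\Big(\frac{h^{(2k)}(0)}{(2k)!}\big(\langle\xi^{2k}\rangle-\langle\xi'^{\,2k}\rangle\big)+o(1)\Big),$$

together with a bound $O(n^{-k})$ that is uniform in $h$. By (3.3), the distance between the two mean spectra is of exact order $n^{1-k}$.

### Intermediate scalings

For $0<\alpha<\frac12$, let $P_n$ give mass $n^{2\alpha-1}/2$ to each of $\pm n^{-\alpha}$ and the remaining mass to $0$. This is the example proposed in [1]. Let $Q_n$ be uniform on $\pm n^{-1/2}$. Both laws have variance $1/n$, and

$$\int h\,d(P_n-Q_n)=\frac{h^{(4)}(0)}{24}\,n^{-1-2\alpha}+O\big(n^{-1-4\alpha}+n^{-2}\big),$$

uniformly in $h$. The two mean spectra therefore merge at the exact rate $n^{-2\alpha}$.

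### Sparse scaling

Let $P_n=(1-c/n)\delta_0+(c/n)\Pi$, and define $Q_n$ in the same way from $\Pi'$. Condition (2.7) holds with a fixed $\rho$, whatever the tails of $\Pi$ and $\Pi'$. For symmetric weights, (3.3) becomes $d_T(\mu_{P_n},\mu_{Q_n})\asymp d_T(\Pi,\Pi')$. In this scaling the inversion is stable uniformly in $n$.

For the ensemble $S$, the weights may be arbitrary. By Corollary 1(2), as soon as $n\ge(1+\sqrt2)c$ the mean spectrum determines $P_n$, including the signs of the weights.

## 4. Appendix

We show that neither the Gaussian factor nor the hypothesis of symmetry can be removed from Theorem 1. For a signed measure $\xi$ of mass zero, $\|\xi\|_T$ denotes the seminorm of its distribution function, and $\|\xi\|$ its total variation.

**Proposition 1.** *Let $G$ be the path with three vertices. There are constants $C,c>0$ with the following property. For every sufficiently large $T$ there are symmetric laws $P,Q$, satisfying (2.7) with $\rho=12$, such that*

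$$0<d_T(\mu_P,\mu_Q)\le Ce^{-cT^2}d_T(P,Q).$$

By dilating the laws, one sees that the exponent $\rho T^2$ in (1.2) is optimal up to a constant factor.

*Proof.* Let $P_0$ be uniform on $\{-1,0,1\}$. For $P=Q=P_0$ and $\rho=12$, the left side of (2.7) is $2/9<1/4$. Let $L$ be the corresponding operator from the proof of Theorem 1.

The eigenvalues are $0$ and $\pm\sqrt{v_1^2+v_2^2}$, and $\bar d\,L$ is the derivative of the mean spectrum at $P_0$. So $L$ preserves the even finite signed measures of mass zero, and for even $h$,

$$\int h\,d(L\xi)=\int L^*h\,d\xi,\qquad L^*h(v)=\tfrac13h(v)+\tfrac23h\big(\sqrt{v^2+1}\big).$$

The function

$$h(x)=2^{-x^2}\cos\pi x^2$$

satisfies $L^*h=0$. Its Fourier transform and the derivative of that transform have Gaussian decay. A smooth cutoff in frequency therefore gives an even real Schwartz function $h_T$, with frequencies in $[-T,T]$, such that

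$$\|(h-h_T)'\|_1\le C_1e^{-cT^2}.$$

Since $h_T$ is even and entire, $L^*h_T$ is entire of exponential type at most $T$. It is bounded on $\mathbb R$, so by the Paley–Wiener theorem its frequencies lie in $[-T,T]$. Moreover $L^*h_T=L^*(h_T-h)$, and $L^*$ does not increase the total variation of an even function. Hence

$$\Big|\int h_T\,d(L\xi)\Big|\le C_1e^{-cT^2}\|\xi\|_T . \tag{4.1}$$

Let $\zeta=\delta_0-\frac12(\delta_1+\delta_{-1})$. Then $\|\zeta\|_T\le\frac12$ and $\int h\,d\zeta=\frac32$, so $\int h_T\,d\zeta>1$ for large $T$. Put

$$\xi=\sum_{j=0}^{J-1}(I-L)^j\zeta .$$

Then $\zeta-L\xi=(I-L)^J\zeta$. By (2.8) and Lemma 1(ii), this tends to zero in $\|\cdot\|_T$ as $J\to\infty$. For large $J$ we thus have $\|L\xi\|_T\le1$ and $\int h_T\,d(L\xi)\ge1$. By (4.1), $\|\xi\|_T\ge e^{cT^2}/C_1$.

Finally, take $P,Q$ as in (2.6) with $\epsilon$ small. They are symmetric and satisfy (2.7). As $\epsilon\to0$, the ratio $d_T(\mu_P,\mu_Q)/d_T(P,Q)$ tends to $\bar d\,\|L\xi\|_T/\|\xi\|_T$, which is positive and at most $\bar d\,C_1e^{-cT^2}$. ∎

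**Proposition 2.** *Let $G$ be bipartite and contain a cycle. Then there are a law $P$ and a symmetric law $Q$ such that $\mu_P=\mu_Q$, although $|v|$ has different laws under $P$ and $Q$.*

Together with the remark after Theorem 1, this shows that on a bipartite graph the mean spectrum of $S_0$ always determines the law of $|v|$ if and only if the graph is a forest.

*Proof.* Write a law as $\delta_0+\alpha$, where $\alpha$ has mass zero, and let $\alpha^e$ be the even part of $\alpha$. Expanding the product measure over the edges gives

$$\mu_{\delta_0+\alpha}=\delta_0+\bar d\,\alpha^e+\mathcal R(\alpha),$$

where $\mathcal R$ is a finite sum of bounded multilinear terms of degree at least two. So on the unit ball,

$$\|\mathcal R(\alpha)-\mathcal R(\alpha')\|\le C\max(\|\alpha\|,\|\alpha'\|)\,\|\alpha-\alpha'\| .$$

The measure $\mathcal R(\alpha)$ has mass zero. It is even because $G$ is bipartite.

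Let $\epsilon>0$ be small. For an even measure $\xi$ of mass zero with $\|\xi\|\le\epsilon$, put

$$\alpha=\epsilon(\delta_1-\delta_0)+|\xi|-\|\xi\|\,\delta_0,\qquad P=\delta_0+\alpha,\qquad Q=\delta_0+\alpha^e+\xi .$$

Since $|\xi|+\xi\ge0$, both $P$ and $Q$ are probability laws, and $Q$ is symmetric. The equation $\mu_P=\mu_Q$ reads

$$\xi=\frac1{\bar d}\,\big(\mathcal R(\alpha)-\mathcal R(\alpha^e+\xi)\big).$$

As a function of $\xi$, the right side has norm $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. By the contraction principle there is a solution $\xi$.

The even parts of $Q$ and $P$ differ by $\xi$, so it remains to show that $\xi\ne0$. Suppose that $\xi=0$. Then $P=(1-\epsilon)\delta_0+\epsilon\delta_1$, and $Q$ is its symmetrization.

Let $\ell$ be the length of a cycle of $G$, and evaluate $\langle{\rm Tr}\,S_0^\ell\rangle$ by counting paths. Under $P$, a closed path with $j$ distinct edges contributes $\epsilon^j$. Under $Q$, it contributes $\epsilon^j$ if it crosses every edge an even number of times, and $0$ otherwise. The path that goes once around the cycle is of the second kind. So the two traces differ, which contradicts $\mu_P=\mu_Q$. ∎
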